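\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\frsb}{\hat{\partial}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Critical Batch Size of the Stochastic Proximal Gradient Method with Nonsmooth Nonconvex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

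\begin{abstract}
We study the stochastic proximal gradient method for the sum of a smooth loss and a lower semi-continuous regularizer, such as $\ell_0$, $\ell_p$ or the indicator of a rank constraint. The known complexity bounds in this setting contain the variance of the sampled gradient, and therefore require batches of size $\epsilon^{-2}$. We determine which batch size is needed. Suppose that the regularizer is tame, for instance semialgebraic, and that the noise has $q>2$ moments. For every batch size, we prove upper and lower bounds on the sample complexity that match up to a factor $\epsilon^{-o(1)}$. The smallest batch that attains the complexity $\epsilon^{-4-o(1)}$ has size $\epsilon^{-4/q+o(1)}$. With bounded noise, one sample per iteration is thus enough, without momentum or variance reduction. For separable regularizers, the bound does not depend on the dimension. If the noise only has bounded variance, or if the regularizer is not tame, batches of size $\epsilon^{-2}$ are necessary. We also give a closed set on which the single-sample method drives a convex loss to $+\infty$ for every nonincreasing and nonsummable sequence of step sizes.
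\end{abstract}

\section{Introduction}

Sparse, quantized and low-rank models are trained by solving
\begin{equation}\label{eq:pb}
\min_{x\in\R^n} F(x):=f(x)+\cR(x),
\end{equation}
where the loss $f$ is a smooth finite sum or expectation, and the regularizer $\cR$ is lower semi-continuous. The regularizer need not be convex, continuous or finite. The simplest method for \eqref{eq:pb} averages $b$ sampled gradients and takes a proximal step. It is run with small batches. Its complexity guarantees at this level of generality, however, need $b$ to be of order $\sigma^2/\epsilon^2$, where $\sigma^2$ bounds the variance of one sample and $\epsilon$ is the target accuracy.

We determine when this requirement is real. Table~\ref{tab:main} summarizes the answer. Our contributions are
\begin{enumerate}
\item a deterministic descent inequality for perturbed proximal sequences of any tame function, in which the perturbations enter only through their partial sums. It needs no Lipschitz constant and no bound on the iterates (Theorem~\ref{th:window});
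\item the worst-case sample complexity of the method for tame regularizers and noise with $q>2$ moments. Up to a factor $\epsilon^{-o(1)}$, it equals
\begin{equation}\label{eq:headline}
\frac{L\Delta}{\epsilon^2}\left(b+\frac{\sigma^2}{\epsilon^2}+\Big(\frac{\sigma^2}{b\epsilon^2}\Big)^{q/(q-2)}\right),
\end{equation}
where $L$ is the Lipschitz constant of $\nabla f$ and $\Delta$ is the initial gap (Corollary~\ref{cor:complexity} and Theorem~\ref{th:lower}). The loss need not be tame;
\item for $\ell_0$, $\ell_p$ and quantization constraints, the same upper bound with a constant independent of $n$, for reaching a neighborhood of a point that has a small Fr\'echet subgradient (Theorem~\ref{th:rate});
\item two examples showing that, without tameness, bounded and unbiased noise can push the iterates uphill forever (Theorems~\ref{th:stairs} and~\ref{th:comb}).
\end{enumerate}

\begin{table}[ht]
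\centering
\begin{tabular}{llll}
\toprule
Regularizer & Critical batch size & Sufficiency & Necessity\\
\midrule
convex & $1$ & \citet{DD19} & \\
tame & $(\sigma/\epsilon)^{4/q}$ & Corollary~\ref{cor:complexity} & Theorem~\ref{th:lower}\\
lower semi-continuous & $(\sigma/\epsilon)^{2}$ & \citet{XJY19} & Theorem~\ref{th:stairs}\\
\bottomrule
\end{tabular}
\caption{Smallest batch size, up to $\epsilon^{-o(1)}$, with which the constant step method has worst-case sample complexity $\epsilon^{-4-o(1)}$ when the noise has $q\in(2,\infty]$ moments.}\label{tab:main}
\end{table}

\subsection{Background and related work}

For convex $\cR$, \citet{GLZ16} obtain $\cO(\epsilon^{-4})$ samples with batches of size $\epsilon^{-2}$. \citet{DD19} remove the large batches by measuring stationarity at a point near the iterate. This change of measure is needed, because the subgradients at the iterates themselves can stay at the noise level \citep{GRS24}. The proof of \citet{DD19} uses the smoothness of the Moreau envelope, which fails for $\ell_0$, for $\ell_p$ with $p<1$, and for cardinality and rank constraints. The recent optimal method of \citet{LTY26} allows a nonsmooth loss, but also takes $\cR$ convex. For nonconvex $\cR$, the finite-time analyses of \citet{MT19}, \citet{XJY19}, \citet{YLY21} and \citet{LOL22} rely on large batches or variance reduction.

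A second line of work replaces convexity with tameness. Building on the projection formula of \citet{BDLS07}, \citet{DDKL20} prove that bounded stochastic subgradient sequences accumulate at critical points. They cover locally Lipschitz regularizers and closed constraints, but give no rate. \citet{LS25} bring the Lipschitz stratifications of \citet{Mos85} into the subject. \citet{CS26} use them to obtain a rate for the deterministic subgradient method on Lipschitz semialgebraic functions over compact sets. Their squared stationarity measure is $\cO(T^{-2/(3r+8)})$ after $T$ iterations, where the rank $r$ of the stratification can be as large as $n$.

Without tameness, subgradient sequences can cycle \citep{DD20}. Our negative examples have a different cause. The exact proximal gradient method decreases the objective on them, and it is the unbiased noise that produces the failure.

\subsection{Motivation and proposed approach}

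Our starting point is the SR2 method of \citet{LOL22}. Its authors allow very general regularizers, and they propose to assess the output through $(\delta,\epsilon)$-stationarity. Their final bound still contains the variance of the sampled gradient, and they leave its removal to a variance reduction strategy. We ask whether this term can be removed by taking small steps instead.

The term arises because a proximal step of size $\alpha$ with gradient error $e_t$ can raise the objective by an amount of order $\alpha\|e_t\|^2$. Over $m$ steps, this allows an increase of order $m\alpha\sigma^2/b$. We show that a general regularizer can accumulate these increases, in the manner of a Brownian ratchet \citep{Rei02}. A tame regularizer cannot: over $m$ steps, the increase is at most $m^{o(1)}$ times $\alpha\max_{i<j}\|e_{i+1}+\dots+e_j\|^2/(j-i)$. This maximum is sensitive to a single large sample, which explains the last term of \eqref{eq:headline}.

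The proof rescales a hypothetical counterexample at its worst scale, as in the proof of Schauder estimates by \citet{Sim97}. The rescaled functions have no common Lipschitz constant. We test the iteration against H\"older vector fields, which we build from the finiteness principle of \citet{FS18}, and we control the resulting sums by the argument of \citet{You36}.

\paragraph{Organization} Section~\ref{sec:overview} recalls what is known for SR2 and ProxGEN. Section~\ref{sec:method} states the method and the assumptions. Section~\ref{sec:analysis} proves the upper bounds and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} lists the limitations.

\paragraph{Notation} The norm is Euclidean. For $\phi$ finite at $x$, the Fr\'echet subdifferential $\frsb\phi(x)$ is the set of $v$ such that $\phi(y)\ge\phi(x)+v^T(y-x)+o(\|y-x\|)$ as $y\to x$. It is empty where $\phi=+\infty$. If $q=\infty$, we read $1/q$ as $0$ and $q/(q-2)$ as $1$.

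\section{Overview of SR2 and ProxGEN}\label{sec:overview}

Both methods are built on the step
\begin{equation}\label{eq:step}
x_t\in\argmin_x\; g_t^T(x-x_{t-1})+\frac1{2\alpha}\|x-x_{t-1}\|^2+\cR(x),
\end{equation}
where $g_t$ estimates $\nabla f(x_{t-1})$. ProxGEN \citep{YLY21} adds optional momentum and preconditioning. Its $\cO(\epsilon^{-4})$ sample bound consists of $\cO(\epsilon^{-2})$ iterations with batches of order $\epsilon^{-2}$.

SR2 is a stochastic version of the method of \citet{ABO22}. It accepts \eqref{eq:step} only if $F$ decreases enough, and it adapts $\alpha$ accordingly. At termination, the expected squared distance from $0$ to $\frsb F$ is at most $\cO(\epsilon^2)$ plus three times the mean squared gradient error \citep[Theorem~4]{LOL22}.

The acceptance test does not replace control of the batch size. Let $\cR$ be the indicator of the half-plane $\{x\in\R^2: x^{1}\ge0\}$. Let $f$ be the mean of the two functions $a_i^Tx+\frac12\|x\|^2$, with $a_1=(4,0)$ and $a_2=(-2,1)$. The origin is not stationary. Yet the two single-sample steps from the origin are $0$ and $\alpha(2,-1)$, and neither decreases $F$ for any $\alpha$. We therefore study the iteration in which every step is accepted.

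\section{The stochastic proximal gradient method with a fixed batch size}\label{sec:method}

The method is \eqref{eq:step} with a constant step size $\alpha$ and
\[
g_t=\nabla f(x_{t-1})+\bar\xi_t,\qquad \bar\xi_t:=\frac1b\sum_{i=1}^b\xi_{t,i},
\]
where $\xi_{t,i}$ is the error of one sampled gradient. Ties in \eqref{eq:step} are broken by any measurable rule that depends on the past.

\begin{assumption}\label{as:basic}
The gradient $\nabla f$ is $L$-Lipschitz, $\cR$ is proper and lower semi-continuous, and $F(x_0)-\inf F\le\Delta<\infty$.
\end{assumption}

Since $\cR\ge\inf F-f$, the subproblem \eqref{eq:step} has a solution whenever $\alpha<1/L$.

Fix an o-minimal structure on the real field \citep{vdD98}. We use \emph{tame} and \emph{definable} as synonyms, and the reader may read both as \emph{semialgebraic}. A \emph{definable family} of sets consists of the fibers of a single definable set. A family of functions is definable if their graphs form such a family.

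\begin{assumption}\label{as:tame}
We have $x=(x^1,\dots,x^J)$ with $x^l\in\R^d$, and $\cR(x)=\sum_{l=1}^J\cR_l(x^l)$. Each $\cR_l$ belongs to a definable family $\fF$ of functions from $\R^d$ to $\R\cup\{+\infty\}$.
\end{assumption}

With $J=1$, this covers every definable regularizer, including cardinality and rank constraints. With $d=1$, it covers $\lambda\|x\|_0$, $\lambda\|x\|_p^p$, SCAD, MCP and quantization to a fixed number of levels. Group penalties and $2{:}4$ sparsity correspond to small $d$. Our constants depend on $\fF$. They do not depend on $J$, nor on parameters of the family such as $\lambda$.

\begin{assumption}\label{as:noise}
In the order in which they are drawn, the $\xi_{t,i}$ are martingale differences. For some $q\in[2,\infty]$, the conditional $L^q$ norm of $\|\xi_{t,i}^l\|$ given the past is at most $\sigma_l$, and $\sum_l\sigma_l^2\le\sigma^2$.
\end{assumption}

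\begin{definition}
Let $\partial_\delta F(x):=\conv\bigcup_{\|y-x\|\le\delta}\frsb F(y)$. We define
\[
\chi(x):=\inf\{\epsilon>0:\dist(0,\partial_{\epsilon/L}F(x))\le\epsilon\},\qquad
\hat\chi(x):=\inf_y\max\{L\|y-x\|,\ \dist(0,\frsb F(y))\}.
\]
\end{definition}

The measure $\chi$ expresses $(\delta,\epsilon)$-stationarity \citep{Gol77,Zha20} with $\delta=\epsilon/L$. It is a rescaled form of the Goldstein modulus of \citet{KL25}. Smaller radii are obtained by enlarging $L$. The measure $\hat\chi\ge\chi$ involves no convex hull. If $\cR=0$, both lie between $\frac12\|\nabla f(x)\|$ and $\|\nabla f(x)\|$.

\section{Convergence analysis}\label{sec:analysis}

We use the following results from the literature.
\begin{itemize}
\item[(F1)] Sets described by first-order formulas in definable data are definable, and definable set-valued maps have definable selections. In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of real functions of one variable, each domain splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone \citep[Chapters 3, 6 and 7]{vdD98}.
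\item[(F2)] Every definable set is a finite union of embedded $C^1$ submanifolds, each definably $C^1$-diffeomorphic to a cube $(0,1)^k$. If a definable subset of $\R^k$ has empty interior, its closure has dimension less than $k$ \citep[Chapters 4 and 7]{vdD98}.
\item[(F3)] If $A_1,A_2,\ldots\subset\R^k$ belong to a definable family and $\cU$ is an ultrafilter on $\mathbb N$, then the set $\{x: x\in A_\nu\text{ for $\cU$-almost all }\nu\}$ is definable. This is the theorem of \citet{MS94} that all types over $\R$ are definable.
\item[(F4)] Let $K_i\subset\R^d$ be nonempty convex sets indexed by a finite pseudometric space. Suppose that on every subset of at most $2^d$ indices there is a $1$-Lipschitz selection $i\mapsto Z_i\in K_i$. Then there is a $\gamma$-Lipschitz selection on the whole space, where $\gamma$ depends only on $d$ \citep[Theorems 1.2 and 6.2]{FS18}.
\end{itemize}

\subsection{H\"older vector fields}

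Fix a sequence $(\phi_\nu)$ in a definable family of functions on $\R^d$, a nonprincipal ultrafilter $\cU$, and a rational $\beta\in(0,1)$. The phrase ``almost all $\nu$'' refers to $\cU$.

\begin{definition}
Let $P=(z_0,h_0)$ and $V=(Z_0,\zeta)$ belong to $\R^d\times\R$, and let $\eta,r>0$. A function $\phi$ has property $\cA(P,V,\eta,r)$ if the following holds. For all pairs $(z_i,v_i)$, $1\le i\le2^d$, with $\|(z_i,\phi(z_i))-P\|\le r$ and $v_i\in\frsb\phi(z_i)$, there are vectors $Z_i\in\R^d$ such that
\begin{equation}\label{eq:A}
|v_i^TZ_i-\zeta|\le\eta\quad(i\ge1),\qquad \|Z_i-Z_j\|\le\eta\|z_i-z_j\|^\beta\quad(i,j\ge0).
\end{equation}
The vector $V$ is \emph{admissible} at $P$ if, for every $\eta>0$, there is $r>0$ such that $\phi_\nu$ has property $\cA(P,V,\eta,r)$ for almost all $\nu$.
\end{definition}

\begin{lemma}\label{lem:strata}
The space $\R^{d+1}$ is a finite union of embedded $C^1$ submanifolds $S$ such that, for each $P\in S$, every vector tangent to $S$ at $P$ is admissible at $P$.
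\end{lemma}

\begin{proof}
Property $\cA$ involves a fixed number of points, so it is a first-order condition. By (F3), the set of $(P,V,\eta,r)$ for which it holds for almost all $\nu$ is definable. Hence so is the set of admissible pairs $(P,V)$. Solutions of \eqref{eq:A} can be added and scaled, so the admissible vectors at $P$ form a linear subspace.

Let $P(\theta)=(z_0(\theta),h_0(\theta))$, $\theta\in[0,1]$, be a definable $C^1$ curve. We claim that $P'(\theta)$ is admissible at $P(\theta)$ for some $\theta$. Suppose not. Then $[0,1]$ is the union over $k$ of the definable sets on which admissibility fails with $\eta=1/k$. One of these sets contains an interval $I$, and we fix the corresponding $\eta$. For $r\in(0,1]$, let
\[
B_{\nu,r}:=\{\theta\in I:\ \phi_\nu\text{ does not have property }\cA(P(\theta),P'(\theta),\eta,r)\}.
\]
Any finite grid in $I$ is contained in $B_{\nu,r}$ for almost all $\nu$. The number of components of $I\setminus B_{\nu,r}$ is bounded by (F1). Taking a fine grid, we find for every $r$ some $\nu$ such that $B_{\nu,r}$ has measure at least $|I|/2$.

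We now bound this measure from above. For $\theta\in B_{\nu,r}$, select pairs $(z_i(\theta),v_i(\theta))$ that violate the property. We make the selection definable in $\theta$, $r$ and the parameter of the family. Put $h_i:=\phi_\nu(z_i)$. Consider the functions $h_i-h_0$ and the functions $|D|^{1-\beta}$, where $D$ runs over the coordinates of the differences $z_i-z_j$, $i,j\ge0$. They are bounded by $2r^{1-\beta}$ and have a bounded number of monotone pieces. Their derivatives therefore have $L^1$ norm $\cO(r^{1-\beta})$. By Markov's inequality, all these derivatives are at most $\eta(1-\beta)/\sqrt d$ in absolute value, outside a set of measure $Cr^{1-\beta}$. The constant $C$ does not depend on $\nu$ or $r$.

Discard that set and finitely many more points. Near any remaining $\theta\in B_{\nu,r}$, the functions $z_i$ and $h_i$ are defined and $C^1$, and each $D$ is either nowhere zero or identically zero. In both cases $|D'|\le\eta|D|^\beta/\sqrt d$ at $\theta$. Thus the vectors $Z_i:=z_i'(\theta)$ satisfy the second condition in \eqref{eq:A}. The subgradient inequality for $v_i(\theta)$ along the curve $z_i$, used on both sides of $\theta$, gives $v_i^TZ_i=h_i'(\theta)$. Since $\zeta=h_0'(\theta)$, the first condition in \eqref{eq:A} holds too. This contradicts the selection, so no $\theta$ remains. Hence $B_{\nu,r}$ has measure at most $Cr^{1-\beta}$, which is less than $|I|/2$ for small $r$. The claim follows.

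Finally, we cover any definable subset of $\R^{d+1}$ by finitely many manifolds of the required type, by induction on its dimension. Dimension zero is trivial. By (F2), it suffices to treat the image of a definable $C^1$ embedding $\Gamma$ of $(0,1)^k$. By the claim, for each $c\le k$, the set of $\theta$ where $\partial_c\Gamma(\theta)$ is not admissible at $\Gamma(\theta)$ has empty interior. Let $Y$ be the closure in the cube of the union of these sets, so that $\dim Y<k$. The manifold $\Gamma((0,1)^k\setminus Y)$ is of the required type by linearity, and the induction hypothesis applies to $\Gamma(Y)$.
\end{proof}

\subsection{A descent inequality over many steps}

\begin{theorem}\label{th:window}
Let $\fF$ be a definable family of functions from $\R^d$ to $\R\cup\{+\infty\}$, and let $\kappa\in(0,\frac12]$. There is a constant $C_0\ge1$, depending only on $\fF$ and $\kappa$, with the following property. Let $\phi\in\fF$, $\alpha>0$, $\phi(x_0)<\infty$, $e_1,\dots,e_m\in\R^d$, and
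\[
x_t\in\argmin_x\ \phi(x)+e_t^T(x-x_{t-1})+\frac1{2\alpha}\|x-x_{t-1}\|^2,\qquad t=1,\dots,m.
\]
Then
\[
\phi(x_m)-\phi(x_0)+\frac{\|x_m-x_0\|^2}{4\alpha m}\le C_0m^\kappa W,\qquad W:=\max_{0\le i<j\le m}\frac{\alpha\|e_{i+1}+\dots+e_j\|^2}{j-i}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} For $i<j$, put
\[
E(i,j):=\phi(x_j)-\phi(x_i)+\frac{\|x_j-x_i\|^2}{4\alpha(j-i)}.
\]
Comparing $x_t$ with $x_{t-1}$ in the subproblem gives $E(t-1,t)\le\alpha\|e_t\|^2\le W$. By convexity of the squared norm, $E(0,m)\le mW$.

Suppose the theorem is false. For each $\nu\ge1$, there is then a run with $E(0,m)>\nu m^\kappa W$. Replace it by the subrun that maximizes $E(i,j)/(j-i)^\kappa$, which does not increase $W$. We obtain
\begin{equation}\label{eq:extremal}
mW\ge E(0,m)>\nu m^\kappa W,\qquad E(i,j)\le\Big(\frac{j-i}m\Big)^\kappa E(0,m).
\end{equation}
In particular, $E(0,m)>0$ and $m\to\infty$ as $\nu\to\infty$. We mostly omit the index $\nu$. Let
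\[
H:=\phi(x_m)-\phi(x_0)+\frac{\|x_m-x_0\|^2}{\alpha m}\ge E(0,m),\qquad
\phi_\nu(z):=\frac{\phi(x_0+\sqrt{H\alpha m}\,z)-\phi(x_0)}H.
\]
The functions $\phi_\nu$ belong to a single definable family. At the grid times $s=t/m$, define
\[
z(s):=\frac{x_t-x_0}{\sqrt{H\alpha m}},\qquad h(s):=\phi_\nu(z(s)),\qquad w(s):=\frac{\alpha(e_1+\dots+e_t)}{\sqrt{H\alpha m}},\qquad y:=z+w.
\]
The optimality condition $-e_t-(x_t-x_{t-1})/\alpha\in\frsb\phi(x_t)$ becomes
\begin{equation}\label{eq:dyn}
y(s)-y(s-1/m)=-v(s)/m,\qquad v(s)\in\frsb\phi_\nu(z(s)).
\end{equation}
For grid times $s<s'$, we have $s'-s\ge1/m$, so \eqref{eq:extremal} gives
\begin{equation}\label{eq:reg}
h(s')-h(s)+\frac{\|z(s')-z(s)\|^2}{4(s'-s)}\le(s'-s)^\kappa,\qquad \|w(s')-w(s)\|^2\le\frac{(s'-s)^{1+\kappa}}\nu.
\end{equation}
Put $a:=z(1)$. We have $h(1)+\|a\|^2=1$ and $h(1)+\frac14\|a\|^2>0$. Thus $\|a\|^2<\frac43$ and $h(1)>-\frac13$. By \eqref{eq:reg}, it follows that $-\frac43\le h\le1$ and
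\begin{equation}\label{eq:half}
\|z(s')-z(s)\|^2\le14(s'-s).
\end{equation}

\emph{Step 2: choice of a point and a direction.} Define
\[
G(s):=h(s)+2a^Tz(s)-(\|a\|^2+\tfrac12)s.
\]
Then $G(0)=0$ and $G(1)=\frac12$. By \eqref{eq:reg}, for $s<s'$,
\begin{equation}\label{eq:G}
G(s')-G(s)\le(s'-s)^\kappa+4\|a\|^2(s'-s)\le7(s'-s)^\kappa.
\end{equation}
For $\lambda\in(0,\frac12)$, let $s_\nu(\lambda)$ be the first grid time at which $G\ge\lambda$. By \eqref{eq:G}, $G(s_\nu(\lambda))\to\lambda$. Let $\bar a$, $\bar s(\lambda)$ and $\bar P(\lambda)$ be the limits along $\cU$ of $a$, of $s_\nu(\lambda)$, and of $(z,h)$ at time $s_\nu(\lambda)$. By \eqref{eq:G} again, $\bar s$ is strictly increasing.

Choose a rational $\beta\in(0,1)$ such that $\omega:=\frac12(1+\kappa)(1+\beta)-1>0$, and apply Lemma~\ref{lem:strata}. One of its manifolds $S$ contains $\bar P(\lambda)$ for uncountably many $\lambda$. A subset of $\R$ has only countably many points that are isolated from the right. Hence there are levels $\lambda$ and $\lambda_k>\lambda$ such that $P:=\bar P(\lambda)$ and all $\bar P(\lambda_k)$ lie in $S$, and
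\[
0<\tau_k:=\bar s(\lambda_k)-\bar s(\lambda)\to0.
\]
Write $\bar P(\lambda_k)-P=(A_k,B_k)\in\R^d\times\R$, and let $D_k$ be the norm of this vector. Since $\lambda_k>\lambda$,
\begin{equation}\label{eq:record}
B_k+2\bar a^TA_k>(\|\bar a\|^2+\tfrac12)\tau_k.
\end{equation}
By \eqref{eq:half}, $\|A_k\|\le\sqrt{14\tau_k}$. By \eqref{eq:reg} and \eqref{eq:record}, $-9\sqrt{\tau_k}\le B_k\le\tau_k^\kappa$. Thus $D_k\to0$. Inequality \eqref{eq:record} also shows that $D_k>0$ and that $\tau_k/D_k$ is bounded. Along a subsequence,
\[
(A_k,B_k)/D_k\to V=(Z_0,\zeta),\qquad \tau_k/D_k\to\mu\ge0.
\]
The unit vector $V$ is tangent to $S$ at $P$, so it is admissible at $P$.

\emph{Step 3: testing the iteration against $V$.} We prove that
\begin{equation}\label{eq:key}
Z_0^TA_k=-\zeta\tau_k+o(\tau_k)\qquad(k\to\infty).
\end{equation}
Fix $\eta>0$ and let $r$ be given by admissibility. Fix $k$, and put $s_-:=s_\nu(\lambda)$, $s_+:=s_\nu(\lambda_k)$ and $\tau:=s_+-s_-$. Along $\cU$, we have $\tau\to\tau_k$. For almost all $\nu$, the lower bound on $B_k$ and $\kappa\le\frac12$ give
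\begin{equation}\label{eq:drop}
h(s_-)-h(s_+)\le10\tau^\kappa.
\end{equation}
On $[s_-,s_+]$, \eqref{eq:reg} gives $h(s_+)-\tau^\kappa\le h\le h(s_-)+\tau^\kappa$. With \eqref{eq:half}, this shows that for $k$ large and almost all $\nu$, every point $(z(s),h(s))$ with $s\in[s_-,s_+]$ is within distance $r$ of $P$.

Write $P=(z_0,h_0)$. Apply (F4) to the grid times in $[s_-,s_+]$ and one extra index. A time $s$ carries the location $z(s)$ and the convex set $\{Z:|v(s)^TZ-\zeta|\le\eta\}$. The extra index carries the location $z_0$ and the set $\{Z_0\}$. The pseudometric is $\eta$ times the $\beta$-th power of the distance between locations. The hypothesis of (F4) follows from property $\cA(P,V,\eta,r)$. We obtain vectors $Z(s)$ such that $|v(s)^TZ(s)-\zeta|\le\eta$ and
\begin{equation}\label{eq:Z}
\|Z(s)-Z(s')\|\le\gamma\eta\|z(s)-z(s')\|^\beta,\qquad\|Z(s)-Z_0\|\le\gamma\eta\|z(s)-z_0\|^\beta.
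\end{equation}

Let $i_*$ be the integer with $m\tau\le2^{i_*}<2m\tau$. For $0\le i\le i_*$, put
\[
s_{i,j}:=s_-+\frac{\lfloor j2^{-i}m\tau\rfloor}m\quad(0\le j\le2^i),\qquad
\Sigma_i:=\sum_{j=1}^{2^i}Z(s_{i,j})^T\big(y(s_{i,j})-y(s_{i,j-1})\big).
\]
At level $i_*$, each piece contains at most one step. Hence \eqref{eq:dyn} gives $|\Sigma_{i_*}+\zeta\tau|\le\eta\tau$. At level $i$, each piece has length at most $2^{1-i}\tau$. By \eqref{eq:reg} and \eqref{eq:drop},
\[
\sum_j\|z(s_{i,j})-z(s_{i,j-1})\|^2\le4\cdot2^{1-i}\tau\big(2^i(2^{1-i}\tau)^\kappa+10\tau^\kappa\big)\le C2^{-i\kappa}\tau^{1+\kappa}.
\]
Here and below, $C$ depends only on $d$, $\kappa$ and $\beta$. The same bound holds for $w$, and hence for $y$. Moreover,
\[
\Sigma_i-\Sigma_{i-1}=\sum_{j\text{ odd}}\big(Z(s_{i,j})-Z(s_{i,j+1})\big)^T\big(y(s_{i,j})-y(s_{i,j-1})\big).
\]
We use \eqref{eq:Z} and H\"older's inequality with exponents $2/\beta$, $2$ and $2/(1-\beta)$:
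\[
|\Sigma_i-\Sigma_{i-1}|\le C\eta\,2^{i(1-\beta)/2}\big(2^{-i\kappa}\tau^{1+\kappa}\big)^{(1+\beta)/2}=C\eta\,2^{-i\omega}\tau^{1+\omega}.
\]
In the same way, replacing $Z(s_+)$ by $Z(s_-)$ in $\Sigma_0$ costs at most $C\eta\tau^{1+\omega}$. Summing over $i$ yields
\[
\big|Z(s_-)^T(y(s_+)-y(s_-))+\zeta\tau\big|\le C\eta\tau.
\]
Along $\cU$, $w$ tends to zero uniformly and $z(s_-)\to z_0$, so $Z(s_-)\to Z_0$ by \eqref{eq:Z}. Therefore $|Z_0^TA_k+\zeta\tau_k|\le C\eta\tau_k$ for all large $k$. As $\eta$ is arbitrary, \eqref{eq:key} follows.

\emph{Step 4: contradiction.} Divide \eqref{eq:key} and \eqref{eq:record} by $D_k$ and let $k\to\infty$. We obtain
\[
\|Z_0\|^2=-\zeta\mu,\qquad \zeta+2\bar a^TZ_0\ge(\|\bar a\|^2+\tfrac12)\mu.
\]
Multiplying the inequality by $\mu$ gives $-\|Z_0-\mu\bar a\|^2\ge\frac12\mu^2$. Hence $\mu=0$ and $Z_0=0$, so $|\zeta|=1$. Then \eqref{eq:key} reads $\tau_k=o(\tau_k)$, which is impossible.
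\end{proof}

\subsection{Iteration and sample complexity}

We first estimate the partial sums of the noise, by a standard truncation.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:noise} hold and let $\kappa\in(0,1]$. For any $m$ consecutive iterations, numbered $1$ to $m$, put
\[
Q_l:=\max_{0\le i<j\le m}\frac{\|\bar\xi^l_{i+1}+\dots+\bar\xi^l_j\|^2}{j-i},\qquad Q:=\sum_lQ_l.
\]
Then $\E[Q]\le c\,m^\kappa\sigma^2\big(b^{-1}+b^{-2}(mb)^{2/q}\big)$, where $c$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Fix $l$ and let $B:=\sigma_l(mb)^{1/q}$. Split each $\xi=\xi^l_{t,i}$ into martingale differences $\xi'+\xi''$, where $\xi'$ is $\xi\mathbf 1\{\|\xi\|\le B\}$ minus its conditional mean. The moment bound gives $\E\|\xi''\|^2\le B^2/(mb)$. By Doob's inequality, the largest squared norm of a sum of consecutive $\xi''$ has mean at most $16B^2$.

The $\xi'$ are bounded by $2B$ and have conditional variance at most $\sigma_l^2$. Let $p:=4/\kappa$. By the Rosenthal--Burkholder inequality in Hilbert space \citep[Theorem~4.1]{Pin94}, a sum of $k$ consecutive $\xi'$ has $L^p$ norm at most $c_p(\sigma_l\sqrt k+B)$. We take $k=(j-i)b$. The maximum over at most $m^2$ pairs $(i,j)$ costs a factor $m^{4/p}=m^\kappa$ in the mean square. Hence $b^2\,\E[Q_l]\le c\,m^\kappa(b\sigma_l^2+B^2)$, and we sum over $l$.
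\end{proof}

We say that $\cR$ has the \emph{interval property} if $d=1$ and $\bigcup_{y\in I}\frsb\cR_l(y)$ is convex for every $l$ and every compact interval $I$. This holds for $\ell_0$ and for $\ell_p^p$ with $p<1$, whose summands are $C^1$ away from zero and have subdifferential $\R$ at zero. It also holds for quantization constraints, $\ell_1$, SCAD and MCP.

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:basic}--\ref{as:noise} hold and let $\kappa\in(0,1]$. There is $C\ge1$, depending only on $\fF$ and $\kappa$, such that for all integers $b\ge1$ and $T\ge m\ge1$, and all $\alpha\le1/(CLm^{1+\kappa})$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E[\chi(x_t)^2]\le\frac{64\Delta}{\alpha T}+Cm^\kappa\sigma^2\left(\frac1{mb}+\frac1{b\,(mb)^{1-2/q}}\right).
\end{equation}
If $\cR$ has the interval property, the same bound holds for $\hat\chi$.
\end{theorem}

\begin{proof}
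Let $C_0$ be the constant of Theorem~\ref{th:window} for the exponent $\kappa/2$ and the family of all sums of a member of $\fF$ and a linear function. Take $C\ge8C_0$. Consider a window of $m$ iterations, renumbered $x_0,\dots,x_m$. Put
\[
p:=\nabla f(x_0),\qquad\rho_l:=\max_{t\le m}\|x_t^l-x_0^l\|,\qquad\rho^2:=\sum_l\rho_l^2.
\]
The subproblem \eqref{eq:step} separates over the blocks. Block $l$ is a run as in Theorem~\ref{th:window}, with $\phi_l(x):=\cR_l(x)+x^Tp^l$ and with errors given by block $l$ of $\bar\xi_t+\nabla f(x_{t-1})-p$. By the Cauchy--Schwarz inequality, the corresponding quantities $W_l$ satisfy $\sum_lW_l\le2\alpha(Q+mL^2\rho^2)$. Apply Theorem~\ref{th:window} before and after an index at which $\rho_l$ is attained. This gives
\[
\phi_l(x_m^l)-\phi_l(x_0^l)+\frac{\rho_l^2}{4\alpha m}\le2C_0m^{\kappa/2}W_l.
\]
We sum over $l$ and use $f(x_m)\le f(x_0)+p^T(x_m-x_0)+\frac12L\rho^2$. The bound on $\alpha$ makes both $\frac12L$ and $4C_0m^{\kappa/2}\alpha mL^2$ at most $1/(16\alpha m)$. Therefore
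\begin{equation}\label{eq:descent}
F(x_m)-F(x_0)\le-\frac{\rho^2}{8\alpha m}+4C_0m^{\kappa/2}\alpha Q.
\end{equation}

Let $v_t:=-g_t-(x_t-x_{t-1})/\alpha\in\frsb\cR(x_t)$, and let $\bar v$ be the mean of $v_1,\dots,v_m$. The displacements telescope, so
\[
\|p+\bar v\|\le\frac\rho{\alpha m}+L\rho+\sqrt{Q/m}.
\]
The mean of the subgradients $\nabla f(x_t)+v_t\in\frsb F(x_t)$ is within $L\rho$ of $p+\bar v$. It belongs to $\partial_{2\rho}F(x_t)$ for every $t$ in the window. Since $2L\le1/(\alpha m)$,
\begin{equation}\label{eq:cert}
\chi(x_t)\le\frac{2\rho}{\alpha m}+\sqrt{Q/m},\qquad0\le t\le m.
\end{equation}
Under the interval property, $\bar v^l\in\frsb\cR_l(y^l)$ for some $y^l$ with $|y^l-x_0^l|\le\rho_l$. Then $\|y-x_0\|\le\rho$ and $\nabla f(y)+\bar v\in\frsb F(y)$, so \eqref{eq:cert} holds for $\hat\chi$.

Combining \eqref{eq:descent} and \eqref{eq:cert} gives
\[
\sum_{t=0}^{m-1}\chi(x_t)^2\le\frac{8\rho^2}{\alpha^2m}+2Q\le\frac{64}\alpha\big(F(x_0)-F(x_m)\big)+258\,C_0m^{\kappa/2}Q.
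\]
We sum over $\lceil T/m\rceil\le2T/m$ consecutive windows and apply Lemma~\ref{lem:noise} with exponent $\kappa/2$.
\end{proof}

The window length $m$ appears only in the analysis. For example, take bounded noise, $b=1$ and $\alpha=T^{-1/2}$. The largest allowed $m$ makes the right-hand side of \eqref{eq:rate} $\cO(T^{-1/2+\kappa})$ for large $T$. This choice of $\alpha$ uses no knowledge of $L$, $\sigma$ or $\fF$.

Since $\frsb F$ may be unbounded, a convex combination of subgradients could be small merely through the cancellation of very large terms. The combination used in the proof is not of this kind. Each step satisfies $F(x_t)\le F(x_{t-1})-\|x_t-x_{t-1}\|^2/(8\alpha)+\alpha\|\bar\xi_t\|^2$. Hence the subgradients $\nabla f(x_t)+v_t$ have mean square $\cO(\Delta/(\alpha T)+\sigma^2/b)$ over the run.

For $q>2$, define
\[
M:=1+\frac{\sigma^2}{b\epsilon^2}+\frac1b\Big(\frac{\sigma^2}{b\epsilon^2}\Big)^{q/(q-2)},
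\]
so that \eqref{eq:headline} equals $bML\Delta/\epsilon^2$.

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:basic}--\ref{as:noise} hold with $q>2$, and let $\kappa,\epsilon>0$. For every $b$, there are $\alpha$ and
\[
T=\cO\big(M^{1+\kappa}(1+L\Delta/\epsilon^2)\big)
\]
such that $\frac1T\sum_{t<T}\E[\chi(x_t)^2]\le\epsilon^2$. The implied constant depends only on $\fF$, $q$ and $\kappa$. Under the interval property, the same holds for $\hat\chi$.
\end{corollary}

\begin{proof}
Let $\theta:=1-2/q$ and apply Theorem~\ref{th:rate} with an exponent $\kappa_0\le\theta/2$. For $m\ge M$, the last term of \eqref{eq:rate} is at most
\[
2Cm^{\kappa_0}(M/m)^\theta\epsilon^2\le2CM^{\kappa_0}(M/m)^{\theta/2}\epsilon^2.
\]
This is at most $\epsilon^2/2$ for $m:=\lceil M(4CM^{\kappa_0})^{2/\theta}\rceil$. Take $\alpha:=1/(CLm^{1+\kappa_0})$ and $T:=\max\{m,\lceil128\Delta/(\alpha\epsilon^2)\rceil\}$. It remains to choose $\kappa_0$ so that $(1+\kappa_0)(1+2\kappa_0/\theta)\le1+\kappa$.
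\end{proof}

The last term in \eqref{eq:headline} is at most the middle one exactly when $b\ge(\sigma/\epsilon)^{4/q}$. This is the critical batch size in Table~\ref{tab:main}.

\section{Worst-case instances}\label{sec:lower}

The lower bounds are proved for $\chi$, so they also hold for $\hat\chi$. All the regularizers in this section are nonnegative, so \eqref{eq:step} has a solution for every $\alpha>0$.

\subsection{Tame regularizers}

\begin{theorem}\label{th:lower}
There are an absolute constant $A$ and a semialgebraic family $\fF$ on $\R^2$ with the following property. Fix $L,\Delta,\sigma,q,\epsilon$ with $L\Delta\ge2A^2\epsilon^2$. Suppose that $(\alpha,b,T)$ achieves $\frac1T\sum_{t<T}\E[\chi(x_t)^2]\le\epsilon^2$ on every instance that satisfies Assumptions~\ref{as:basic}--\ref{as:noise} with $J=1$.
\begin{enumerate}
\item If $q>2$, then $T\ge c_qML\Delta/\epsilon^2$, where $c_q>0$ depends only on $q$.
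\item If $q=2$, then $b\ge\sigma^2/(36A^2\epsilon^2)$, however large $T$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A:=2^{37}$, $\mu:=A\epsilon$ and $m:=\max\{36,\lceil1/(\alpha L)\rceil\}$. We write $x=(u,w)$. The family $\fF$ consists of the regularizers of the three instances below.

\emph{A ramp.} Let $f=0$, $\cR=\mu|u|$ and $x_0=(\Delta/\mu,0)$, with no noise. For $t\le\Delta/(2\alpha\mu^2)$, we have $u_t\ge\Delta/(2\mu)\ge\mu/L$, and so $\chi(x_t)\ge\mu$. The hypothesis therefore forces
\begin{equation}\label{eq:ramp}
T\ge A^2\max\Big\{1,\frac\Delta{2\alpha\mu^2}\Big\}\ge\max\Big\{4m,\frac\Delta{2\alpha\epsilon^2}\Big\}.
\end{equation}
In particular, at least half of the indices $t<T$ satisfy $t\ge2m$.

\emph{A quadratic.} Let $\cR=0$ and $f=\frac12Lu^2$, so that $\chi=\frac12L|u|$. If $\alpha L\ge2$, the noiseless run from $u_0=2\mu/L$ keeps $\chi\ge\mu$. Hence $\alpha L<2$, and $m\le72/(\alpha L)$. Now start at zero, with independent errors $(\pm\sigma,0)$ of uniform sign. For $t\ge m$,
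\[
\E[\chi(x_t)^2]=\frac{\alpha^2L^2\sigma^2}{4b}\sum_{j<t}(1-\alpha L)^{2j}\ge\frac{\alpha L\sigma^2}{10b}.
\]
Hence $1/(\alpha L)\ge\sigma^2/(20b\epsilon^2)$.

\emph{A loop with a cliff.} Put $\ell:=\alpha\mu$. Parametrize the boundary of the square $[0,4m\ell]^2$ by arc length as $\Gamma(s)$, $0<s\le16m\ell$. The curve leaves the origin along the bottom side and ends at the origin. Let $\cR(\Gamma(s)):=\mu(16m\ell-s)$, and let $\cR:=+\infty$ elsewhere. This function is lower semi-continuous and is minimal at the origin. Take $f=0$ and $x_0=0$. The errors are independent. They equal $(\pm6b\mu\sqrt m,0)$ with probability $1/(2mb)$ for each sign, and zero otherwise. Assumption~\ref{as:noise} holds provided that
\begin{equation}\label{eq:loop}
(mb)^{1-2/q}\le\frac{\sigma^2}{36b\mu^2}.
\end{equation}

Call a step \emph{quiet} if all its errors are zero. A quiet step from $\Gamma(s)$ with $s\le16m\ell-\ell$ lowers $\cR$ by at least $\mu\ell/2$, by comparison with $\Gamma(s+\ell)$. From the remaining points, it leads to the origin. Thus $32m+1$ quiet steps bring any iterate to the origin, where further quiet steps leave it.

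Next, let $6\ell\sqrt m\le u\le3m\ell$. The other three sides are at distance at least $6\ell\sqrt m$ from $(u,0)$. Reaching them costs at least $18m\mu\ell$ in the proximal subproblem at $(u,0)$, which exceeds $\cR(u,0)$. The proximal point of $(u,0)$ is therefore $(u+\ell,0)$.

Fix $t\ge2m$. Consider the event that exactly one error is nonzero during the last $\min\{t,35m\}$ steps, that its sign is negative, and that it occurs at step $t-j+1$ for some $m<j\le2m$. This event has probability at least $\frac12(1-1/(mb))^{35mb}\ge2^{-71}$. On it, $x_t=((6\sqrt m+j)\ell,0)$. This point is at distance at least $m\ell\ge\mu/L$ from the other sides. All subgradients on the open bottom side have first coordinate $-\mu$, so $\chi(x_t)\ge\mu$. The average of $\E[\chi(x_t)^2]$ is then at least $2^{-72}\mu^2>\epsilon^2$. Hence \eqref{eq:loop} must fail.

For $q=2$, the failure of \eqref{eq:loop} gives the second claim. For $q>2$, it gives
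\[
\frac{72}{\alpha L}\ge m\ge\frac1b\Big(\frac{\sigma^2}{36A^2b\epsilon^2}\Big)^{q/(q-2)}.
\]
Together with the two bounds from the quadratic, this shows that $1/(\alpha L)\ge2c_qM$ for some $c_q>0$. We conclude by \eqref{eq:ramp}.
\end{proof}

\subsection{General regularizers}

A regularizer that is not tame can repeat a small cliff infinitely often. In the next two examples, $x=(u,w,c)\in\R^3$ and $\cR$ does not depend on $c$. The loss depends on $c$ only through a convex term $\psi(u-c)$. The noise moves $u$ faster than $c$ can follow. Every Fr\'echet subgradient of $F$ has last coordinate $-\psi'(u-c)$, and so
\begin{equation}\label{eq:lag}
u_t-c_t\to+\infty\quad\Longrightarrow\quad\liminf_{t\to\infty}\dist(0,\partial_\delta F(x_t))\ge\psi'(+\infty)\quad\text{for every }\delta>0.
\end{equation}

The first example shows that the variance term in the bound of \citet{LOL22} is unavoidable for the iteration \eqref{eq:step}, even with bounded noise and the weaker measure $\chi$.

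\begin{theorem}\label{th:stairs}
For all $\alpha,L,\sigma>0$ and $b\ge1$, there are smooth functions $f_+,f_-$ on $\R^3$ and a lower semi-continuous $\cR\ge0$ with the following properties. The loss $f=\frac12(f_++f_-)$ is convex with $L$-Lipschitz gradient, and $\|\nabla f_\pm-\nabla f\|\le\sigma$ on the domain of $\cR$. With independent uniform sampling, and $x_0$ a suitable global minimizer of $F$, almost surely
\[
F(x_t)\to+\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\chi(x_t)\ge\frac\sigma{96\sqrt b}.
\]
\end{theorem}

\begin{proof}
Let $\mu:=\sigma/(24\sqrt b)$ and $\ell:=\alpha\mu$. For $j\in\mathbb Z$, let $I_j:=[64j\ell,64(j+1)\ell]\times\{\omega_j\}$, where the level $\omega_j$ is $0$ for even $j$ and $12\ell$ for odd $j$. Let $e_j$ be the right endpoint of $I_j$. Put $\cR:=\mu(64(j+1)\ell-u)$ if $(u,w)\in I_j$, and $\cR:=+\infty$ off these segments. Let $\vartheta:\R^2\to[0,1]$ be smooth, with $\vartheta(0)=1$ and support in the disk of radius $10\ell$. Define
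\[
\psi(r):=\frac\mu4\sqrt{r^2+\frac{\mu^2}{4L^2}},\qquad f_\pm:=\psi(u-c)\pm\sigma\sum_j(w-\omega_j)\,\vartheta\big((u,w)-e_j\big).
\]
We start at $(64\ell,0,64\ell)$, which minimizes $F$. On $I_j$, the noise acts only on $w$, and it vanishes farther than $10\ell$ from $e_j$.

Suppose that $(u,w)\in I_j$, and let $(\tilde u,\tilde w)$ be the point after the gradient step. Then $|\tilde u-u|\le\ell/4$. We measure the proximal objective in units of $\mu\ell=\ell^2/\alpha$. Its minimum over a segment is the sum of a vertical cost, which depends only on the level, and a horizontal cost, which includes $\cR$. The horizontal cost of $I_j$ is at most $65$. That of a segment at horizontal distance $50\ell$ or more from $\tilde u$ is at least $1250$.

If the noise vanishes, the other level has vertical cost $72$, so the iterate stays on $I_j$. If it does not vanish, $I_{j+1}$ has horizontal cost at most $117$, and all segments other than $I_j$ and $I_{j+1}$ are at horizontal distance at least $50\ell$. The next iterate thus always lies on $I_j$ or $I_{j+1}$. If it stays on $I_j$, then $u$ advances by at least $3\ell/4$ or stops at $e_j$. So the iterate reaches $e_j$ or $I_{j+1}$ within $86$ steps.

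At $e_j$, the horizontal cost of $I_{j+1}$ is at most $65$. By the Paley--Zygmund inequality, a mean of $b$ uniform signs is at least $1/(2\sqrt b)$ with probability at least $3/32>1/11$. With at least this probability, the gradient step moves $w$ by at least $12\ell$ toward the other level. The vertical cost of that level is then smaller by at least $72$, and the iterate moves to $I_{j+1}$.

The times spent on successive segments are therefore dominated by independent, identically distributed variables of mean $97$. By the law of large numbers, $\liminf u_t/t\ge64\ell/97>\ell/2$. Meanwhile, $c_t$ grows by at most $\ell/4$ per step. Hence $u_t-c_t\to+\infty$, and we conclude by $F\ge\psi(u-c)$ and \eqref{eq:lag}.
\end{proof}

This instance depends on $\alpha$. The next one is fixed, its noise does not depend on the iterate, and it also defeats decreasing step sizes. Define the closed set
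\[
X:=(\R\times\{0\})\cup\bigcup_{k\in\mathbb Z}\big(2^k\mathbb Z\times[0,2^k]\big).
\]

\begin{theorem}\label{th:comb}
Let $\cR$ be the indicator of $X\times\R$, let $\psi(r):=\frac14\sqrt{1+r^2}$, and let $f$ be the mean of the convex functions
\[
f_1=\dots=f_{99}:=\psi(u-c)+u-7w,\qquad f_{100}:=\psi(u-c)-99u+1400w.
\]
Then $F\ge0$. Run \eqref{eq:step} from any feasible point, with one independent uniform sample per iteration and any deterministic nonincreasing step sizes $\alpha_t$ such that $\sum_t\alpha_t=\infty$. Almost surely, $F(x_t)\to+\infty$ and $\liminf_t\dist(0,\partial_\delta F(x_t))\ge\frac14$ for every $\delta>0$.
\end{theorem}

\begin{proof}
We have $f=\psi(u-c)+7.07w$, so $F\ge\psi(u-c)\ge0$. Lowering a point of $X$ toward the axis keeps it in $X$. Hence a projection of $(\tilde u,\tilde w)$ on $X$ has height at most $\max\{\tilde w,0\}$. Call a step \emph{rare} if it samples $f_{100}$, and \emph{common} otherwise.

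Consider a common step of size $\alpha$ from $(u,w)\in X$. Its gradient step leads to $\tilde y=(\tilde u,\tilde w)$, with $u-2\alpha\le\tilde u\le u$ and $\tilde w=w+7\alpha$. Let $2^k\ge10\alpha$, and let $u_*\in2^k\mathbb Z$ satisfy $u_*\le u$. We claim that the step does not cross $u_*$. Suppose instead that it ends at $(u_*-D,w')$ with $D>0$. Since $\dist(\tilde y,X)\le\sqrt{53}\,\alpha$, we have $D<10\alpha\le2^k$. The definition of $X$ then gives $w'\le D$. The point $(u_*,w')\in X$ is no closer to $\tilde y$ than the projection, so $D\le2(u_*-\tilde u)\le4\alpha$. The projection is therefore at distance at least $\tilde w-4\alpha$ from $\tilde y$. But $(u_*,7\alpha)\in X$ is at distance at most $\tilde w-5\alpha$, which proves the claim. Choosing $2^k<20\alpha$, we see that any run of common steps of sizes at most $\alpha$ decreases $u$ by at most $20\alpha$ in total.

A rare step of size $\alpha$ has $\tilde u\ge u+98\alpha$ and $\tilde w=w-1400\alpha$. If $\tilde w\le0$, it ends at $(\tilde u,0)$, and $u$ increases by at least $98\alpha$. Otherwise, $(u,\tilde w)\in X$, so $u$ does not decrease, and $w$ decreases by at least $1400\alpha$.

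Let $S_T:=\sum_{t\le T}\alpha_t$. Since $\sum_t\alpha_t^2/S_t^2<\infty$, the strong law of large numbers shows that the sizes of the rare steps sum to $S_T/100+o(S_T)$. Only common steps raise $w$, by at most $7S_T$ in total. Hence the sizes of the rare steps with $\tilde w>0$ sum to at most $S_T/200+\cO(1)$. We charge each run of common steps to the rare step before it, and obtain
\[
u_T\ge\Big(\frac{98}{200}-\frac{20}{100}-o(1)\Big)S_T=(0.29-o(1))S_T.
\]
Since $c_T\le c_0+S_T/4$, we have $u_T-c_T\to+\infty$. We conclude by \eqref{eq:lag}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The batch size needed by the stochastic proximal gradient method depends on both the geometry of the regularizer and the tails of the noise. Under lower semi-continuity alone, the large batches of earlier analyses are necessary. For tame regularizers, which include the usual ones in pruning, quantization and low-rank training, the critical batch size is $(\sigma/\epsilon)^{4/q}$. A single sample suffices when the noise is bounded.

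The results have three limitations. First, the constant in Theorem~\ref{th:window} comes from a proof by contradiction and is not explicit. It may grow with the block dimension, and we do not know whether the factor $m^\kappa$ can be removed. Second, Theorem~\ref{th:lower} is a worst case over a family, so a particular regularizer such as $\ell_0$ may tolerate heavier tails. Third, the lower bounds concern the iteration \eqref{eq:step}. They do not apply to methods that average gradients across iterations.

\end{document}
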